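\documentclass{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\Err}{\textup{Err}}
\newcommand{\Cov}{\textup{Cov}}
\newcommand{\Var}{\textup{Var}}
\newcommand{\bPhi}{\bar{\Phi}}
\newcommand{\R}{\mathbb{R}}

\title{Up to ties, rank verification for independent Gaussians\\ needs almost no correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ independent Gaussian observations with known variances, when can we conclude that the $K$ largest came from means at least as large as all the others? \citet{Sood2024} points out that for two observations, a one-sided test with no correction for selection is enough. For more observations with unequal variances, existing guarantees require one-sided tests at level $\alpha/2$. We find the exact worst-case error of the uncorrected level $\alpha$ tests. Over all means and variances it equals $\alpha+\alpha^2+\dots+\alpha^{\max(K,n-K)}$. This holds for $K=1$ and every $\alpha\le 1/2$, and for every $K$ when $\alpha\le 0.05$. So some correction is needed as soon as $n=3$, but in these ranges testing at level $\alpha/(1+\alpha)$ suffices, and no larger level works for all $n$. We also treat $K=1$ with a fixed, known, nonsingular covariance. If differences that share an observation are nonnegatively correlated, the uncorrected test is valid at all sufficiently small levels. Otherwise it is valid at no level $\alpha\le 1/2$.
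\end{abstract}

\section{Introduction}

Rank verification asks whether the populations that look best in a study really are the best. Because the data choose which populations to examine, it is a selective inference problem. The usual answer is to compare the winners with the other observations by two-sided tests. The cost of selection is then a factor of two in the significance level, however many populations there are.

In this paper we determine how much of that factor is needed when the goal is to show that the winning means are at least as large as the rest. For independent Gaussian data we compute the answer exactly, and it is $1+\alpha$ rather than two.

\subsection{Motivation}

Suppose that $X\sim N(\mu,\Sigma)$ in $\R^n$, where $\Sigma$ is known and positive definite. Write $\bPhi=1-\Phi$ and
\[
s_{ij}^2=\Var(X_i-X_j),\qquad D_{ij}=\frac{X_i-X_j}{s_{ij}},\qquad p_{ij}=\bPhi(D_{ij}),
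\]
so that $p_{ij}$ is the usual one-sided p-value for $\mu_i\le\mu_j$. Fix $1\le K<n$ and $\alpha\in(0,1/2]$, and let $c=\Phi^{-1}(1-\alpha)\ge0$. The \textbf{uncorrected test} verifies a set $S$ of size $K$ on the event
\[
E_S=\{p_{ij}<\alpha\text{ for all }i\in S,\ j\notin S\}=\{X_i-X_j>c\,s_{ij}\text{ for all }i\in S,\ j\notin S\}.
\]
Only the set of the $K$ largest observations can be verified. When it is, we claim that
\begin{equation}\label{eq:claim}
\min_{i\in S}\mu_i\ \ge\ \max_{j\notin S}\mu_j .
\end{equation}
Let $\Err_K(\alpha;\mu,\Sigma)$ be the probability of making a false claim. This is a marginal error rate: it does not condition on $S$. We call the test \textbf{valid} if this probability is at most $\alpha$ for every $\mu$.

For the strict version of \eqref{eq:claim}, the level has to be halved, as two exactly equal means show. \citet[Section 4.1]{Sood2024} highlights that \eqref{eq:claim} itself needs no correction when $n=2$. The two claims differ only if the $K$th and $(K+1)$st largest means are exactly equal, so little is given up for the gain in power.

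How far does this extend? For $n$ independent observations with equal variances and $K=1$, \citet{Sood2024} states that level $\frac{n}{n-1}\cdot\frac{\alpha}{2}$ suffices, and an older theorem of \citet{Bofinger1988} removes the correction entirely at the usual levels. But variances are rarely equal, if only because sample sizes differ. With unequal variances, the best guarantee we know of is $\Err_K\le2\alpha$ \citep{Goldwasser2025,Sood2025}, which gives up the whole gain.

\subsection{Our contributions}

Define $\Gamma_m(\alpha)=\alpha+\alpha^2+\dots+\alpha^m$, with $\Gamma_0=0$. We write $\Gamma_m$ when the level is clear. Our results are as follows.

\medskip
\noindent\textbf{Verifying the winner} (Section~\ref{sec:winner})\textbf{:} For independent observations, $K=1$, and every $\alpha\le1/2$, the worst-case error over all means and variances is exactly $\Gamma_{n-1}$. Testing at level $\alpha/(1+\alpha)$ therefore keeps the error below $\alpha$ for every $n$, and no larger level does. At $\alpha=0.05$ the critical value drops from $1.960$ to $1.668$, compared with $1.645$ for no correction.

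\medskip
\noindent\textbf{Verifying the top $K$} (Section~\ref{sec:topk})\textbf{:} For independent observations, every $K$, and $\alpha\le0.05$, the worst-case error is exactly $\Gamma_{\max(K,n-K)}$. If the variances are equal and $\alpha\le0.15$, no correction is needed for any $K$.

\medskip
\noindent\textbf{Correlated observations} (Section~\ref{sec:corr})\textbf{:} For $K=1$ we characterize the covariances for which the uncorrected test is valid at all sufficiently small levels. They are those with $\Cov(X_i-X_j,X_i-X_k)\ge0$ for all distinct $i,j,k$. Over all covariances, the full factor of two is needed once $n\ge3$.

\subsection{Related work}

The use of level $\alpha$ in each direction when comparing two means goes back to work on three-decision rules \citep{Bohrer1979,Jones2000}. \citet{Gutmann1987} showed that a two-sided comparison of the winner with the runner-up verifies the strict claim under equal variances. \citet{Hung2019} extended this to a class of exponential families. \citet{Goldwasser2025} treat independent Gaussians with unequal variances, and \citet{Sood2025} treats every $K$ and $\Sigma$. The latter shows that for diagonal $\Sigma$ the selective procedure coincides with running our test at level $\alpha/2$. These selective procedures guarantee more than ours, since they make the strict claim and are valid conditionally on the selected set.

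The closest earlier result is that of \citet{Bofinger1988}: for $K=1$ and independent observations with equal known variances, the uncorrected test is valid for every $n$ when $\alpha$ is below about $0.27$. We show that this fails for general variances and find the exact excess. Our proofs do not use her theorem. They rely on the identity of \citet{Plackett1954}, which we write in terms of angles as in Schl\"afli's formula for spherical simplices, and on the strong Markov property, Slepian's inequality, and Gaussian isoperimetry.

\section{Verifying the winner}\label{sec:winner}

In this section $K=1$ and $\Sigma=\textup{diag}(\sigma_1^2,\dots,\sigma_n^2)$. We write $E_i$ for $E_{\{i\}}$.

\subsection{Warm-up: three tied means}

Let $n=3$, and suppose that $\mu_3$ exceeds $\mu_1=\mu_2$ by a negligible amount. Consider the triangle with vertices $\sigma_ie_i$, where the $e_i$ are the standard basis vectors. Its side lengths are the $s_{ij}$, and if $A_i$ is its angle at vertex $i$, then $D_{ij}$ and $D_{ik}$ have correlation $\cos A_i$. The error is therefore $g(A_1)+g(A_2)$, where $g(A)$ is the probability that two standard normals with correlation $\cos A$ both exceed $c$. By Plackett's identity,
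\begin{equation}\label{eq:g}
g(A)=\frac1{2\pi}\int_A^\pi\exp\left(-\frac{c^2}{1+\cos a}\right)da .
\end{equation}
This function is decreasing and convex. The triangle is acute, so $A_1+A_2>\pi/2$, and the error is at most $g(0)+g(\pi/2)=\alpha+\alpha^2$. A long, thin triangle that is nearly right-angled comes close to this bound. Our first example is the analogous configuration for general $n$.

\begin{example}[Widely separated variances]\label{exm:cascade}
Let $\sigma_i=\epsilon^i$, $\mu_1=\dots=\mu_{n-1}=0$, and $\mu_n=\epsilon^{n+1}$. Write $X_i=\mu_i+\sigma_iZ_i$. As $\epsilon\to0$, we have $D_{ij}\to Z_i$ whenever $i<j$. So for each $i<n$,
\[
P(E_i)\to P(Z_1<-c,\dots,Z_{i-1}<-c,\ Z_i>c)=\alpha^i .
\]
Each of these events leads to a false claim, so the error tends to $\Gamma_{n-1}$.
\end{example}

\subsection{The exact worst case}

No other choice of means and variances is worse than Example~\ref{exm:cascade}.

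\begin{theorem}[Worst-case error for the winner]\label{thm:winner}
For every $n\ge2$ and $\alpha\in(0,1/2]$,
\[
\sup_{\mu\in\R^n,\ \Sigma\textup{ diagonal}}\Err_1(\alpha;\mu,\Sigma)=\alpha+\alpha^2+\dots+\alpha^{n-1}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
View $X_i$ as a Brownian motion that starts at $\mu_i$ and runs for time $\sigma_i^2$. Reveal each path until it reaches the largest mean or runs out of time. Given what has been revealed, each observation is either a constant or a Gaussian centered at the largest mean. Variances have only decreased, so the test has become conservative. The constants are easy to handle, which leaves the case of tied means.

With tied means, increase the largest variance. The derivative of the error is a sum over triangles like the one in the warm-up. The angles of each triangle add up to $\pi$, and we show that the angle that shrinks carries the largest weight. Hence the error can only grow. In the limit it is $\alpha$ plus $\alpha$ times the error of a problem with one fewer observation. The full proof is in Appendices~\ref{app:ties}--\ref{app:winner}.
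\end{proof}

\subsection{Consequences}

As $n$ grows, $\Gamma_{n-1}(a)$ increases to $a/(1-a)$, which equals $\alpha$ at $a=\alpha/(1+\alpha)$. This gives the sharp correction.

\begin{corollary}[Sharp correction]\label{cor:level}
Let $\alpha\in(0,1)$. For independent Gaussian observations with known variances and winner $W$, claiming that $\mu_W\ge\max_j\mu_j$ when $\max_{j\ne W}p_{Wj}<\alpha/(1+\alpha)$ makes a false claim with probability at most $\alpha$. No larger cutoff has this property for all $n$ and all variances.
\end{corollary}

When the best population has one close competitor, reaching $80\%$ power at $\alpha=0.05$ now takes about $20\%$ fewer samples than with level $\alpha/2$.

Little room is left for other monotone procedures. Consider a procedure that ignores common shifts of the data, and that still verifies $i$ after $X_i$ is raised or other observations are lowered. Suppose that it verifies $i$ at a point where $p_{ij}=a$. Take $\mu_j$ just above $\mu_i$ and send the other means to $-\infty$. In the limit, its error is at least $a$. So no valid procedure of this kind verifies $i$ when some $p_{ij}$ exceeds $\alpha$.

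Because Theorem~\ref{thm:winner} holds for every $c\ge0$, it also covers an estimated common scale, as in an unbalanced one-way layout.

\begin{corollary}[Unknown common scale]\label{cor:t}
Let $\Sigma=\sigma^2\textup{diag}(v_1,\dots,v_n)$ with known $v_i>0$, and let $\nu\hat\sigma^2/\sigma^2\sim\chi^2_\nu$ be independent of $X$. Verify the winner using one-sided $t$-tests at level $\alpha\le1/2$. The worst-case error over $\mu$ and $v$ is $E[\Gamma_{n-1}(\hat a)]$, where $\hat a=\bPhi(t_{\nu,1-\alpha}\hat\sigma/\sigma)$ has mean $\alpha$.
\end{corollary}

\begin{proof}
Given $\hat\sigma$, this is the uncorrected test at level $\hat a\le1/2$, so Theorem~\ref{thm:winner} gives the upper bound. The parameters in Example~\ref{exm:cascade} do not depend on the level, so dominated convergence gives the lower bound.
\end{proof}

\section{Verifying the top $K$}\label{sec:topk}

Sending $K-1$ means to $+\infty$ turns the top $K$ problem into a winner problem with $n-K+1$ observations. By Example~\ref{exm:cascade}, the error can then approach $\Gamma_{n-K}$. Negating the data exchanges $K$ and $n-K$, so the error can also approach $\Gamma_K$. There are many more ways to choose a wrong set of size $K$ than a wrong winner, but at the usual levels they add nothing to the worst case.

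\begin{theorem}[Worst-case error for the top $K$]\label{thm:topk}
For every $1\le K<n$ and $\alpha\in(0,0.05]$,
\[
\sup_{\mu\in\R^n,\ \Sigma\textup{ diagonal}}\Err_K(\alpha;\mu,\Sigma)=\alpha+\alpha^2+\dots+\alpha^{\max(K,n-K)}.
\]
In particular, for such $\alpha$ and diagonal $\Sigma$, testing at level $\alpha/(1+\alpha)$ gives error at most $\alpha$ for every $K$ and $n$.
\end{theorem}

The proof is in Appendix~\ref{app:topk}. We have not optimized the constant $0.05$, but some restriction on $\alpha$ is necessary. Take $n=4$, $K=2$, and $\alpha=1/2$, use the variances of Example~\ref{exm:cascade}, and let $\mu_1=\mu_3$ be negligibly above $\mu_2=\mu_4$. The correct set is selected with probability tending to $1/8$, so the error tends to $7/8>\Gamma_2$.

With equal variances, Bofinger's conclusion extends from the winner to every $K$.

\begin{proposition}[Equal variances]\label{prop:equal}
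If $\Sigma=\sigma^2I_n$ and $\alpha\le0.15$, then the uncorrected test is valid for every $K$ and $n$.
\end{proposition}

We prove this in Appendix~\ref{app:props}. These results concern one pre-specified $K$. They do not carry over to verifying ranks one after another until the first failure, as in \citet{Hung2019}.

\begin{example}[Sequential verification needs the factor of two]
Take independent observations with $\mu=(\epsilon,0,-\epsilon)$ and standard deviations $(\epsilon^2,1,\epsilon^2)$, and let $\epsilon\to0$. If $X_2>c$, uncorrected tests wrongly rank population $2$ first. If $X_2<-c$, they rank population $1$ first and then wrongly rank population $3$ second. The error tends to $2\alpha$.
\end{example}

\section{Correlated observations}\label{sec:corr}

We return to $K=1$ and allow any positive definite $\Sigma$. Theorems 1 and 2 of \citet{Sood2025} give $\Err_1\le2\alpha$. Without assumptions on $\Sigma$, this cannot be improved for any $n\ge3$.

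\begin{example}[Correlation can double the error]
Let $(X_1,X_2,X_3)$ be $(\epsilon,Z,-Z)$ plus independent $N(0,\epsilon^2I_3)$ noise, where $Z\sim N(0,1)$, and send any other means to $-\infty$. As $\epsilon\to0$, we wrongly verify population $2$ when $Z>c$ and population $3$ when $Z<-c$. The error tends to $2\alpha$.
\end{example}

Here the triangle with side lengths $s_{ij}$ has a very obtuse angle. Obtuse angles turn out to be the only obstruction at small levels.

\begin{theorem}[When no correction is needed]\label{thm:corr}
Let $K=1$ and fix a positive definite $\Sigma$. The following are equivalent.
\begin{enumerate}
\item[(a)] The uncorrected test is valid at some level $\alpha\in(0,1/2]$.
\item[(b)] There is an $\alpha_0>0$, which may depend on $\Sigma$, such that it is valid at every level $\alpha\le\alpha_0$.
\item[(c)] $\Cov(X_i-X_j,X_i-X_k)\ge0$ for all distinct $i,j,k$.
\end{enumerate}
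\end{theorem}

The proof is in Appendix~\ref{app:corr}. Condition (c) also appears in \citet[Appendix B]{Sood2025}, where it is used to show that the selective test reduces to two-sided tests. It holds for diagonal and equicorrelated covariances, and for AR(1) covariances with $|\rho|\le1/2$. Example~\ref{exm:cascade} shows that $\alpha_0$ cannot be chosen uniformly in $\Sigma$. The error, however, is uniformly close to $\alpha$.

\begin{proposition}[A dimension-free bound]\label{prop:nonobtuse}
If $\Sigma$ satisfies (c), then for every $\mu$ and $\alpha\le1/2$,
\[
\Err_1(\alpha;\mu,\Sigma)\le\sum_{k\ge1}\Phi\big(\Phi^{-1}(2^{-k})-c\big)\le\alpha+2\bPhi(c+0.67).
\]
\end{proposition}

The proof is in Appendix~\ref{app:props}. The series is about $0.064$ at $\alpha=0.05$, and is $\alpha(1+o(1))$ as $\alpha\to0$. We do not know whether the exact bound $\Gamma_{n-1}$ holds for every covariance satisfying (c).

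\appendix
\section{Proofs}

\subsection{Standard facts}\label{app:facts}

We use the following four facts.
\begin{enumerate}
\item[(F1)] If $Y$ is a centered Gaussian vector with unit variances and nonsingular correlation matrix $(\rho_{jk})$, then \citep{Plackett1954}
\[
\frac{\partial}{\partial\rho_{jk}}P(Y_l>c\text{ for all }l)=\frac{e^{-c^2/(1+\rho_{jk})}}{2\pi\sqrt{1-\rho_{jk}^2}}\,P(Y_l>c\text{ for all }l\ne j,k\mid Y_j=Y_k=c).
\]
\item[(F2)] For a Gaussian vector $Y$ with fixed marginals, $P(Y_l>y_l\text{ for all }l)$ does not decrease when correlations are increased \citep{Slepian1962}.
\item[(F3)] If a Borel set has standard Gaussian measure $\Phi(x)$, then its sum with the Euclidean ball of radius $r$ has measure at least $\Phi(x+r)$ \citep{Borell1975,Sudakov1978}.
\item[(F4)] For $a\ge0$, the ratio $\bPhi(x+a)/\bPhi(x)$ is non-increasing in $x$, since $\bPhi$ is log-concave.
\end{enumerate}

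Let $C_S=\{X_i>X_j\text{ for all }i\in S,\ j\notin S\}$ be the event that $S$ is selected, and define
\[
h(w)=\Phi(\Phi^{-1}(w)-c).
\]
We have $h(0)=0$, $h(1/2)=\alpha$, and $h'(w)=\exp(c\Phi^{-1}(w)-c^2/2)$. So $h$ is increasing and convex, and $h(w)/w$ is non-decreasing.

\begin{lemma}\label{lem:iso}
For any Gaussian vector $X$, possibly degenerate, $P(E_S)\le h(P(C_S))$.
\end{lemma}

\begin{proof}
Write $X=\mu+\Sigma^{1/2}Z$ with $Z$ standard normal. Moving $Z$ by a distance at most $c$ changes $X_i-X_j$ by at most $cs_{ij}$, so it takes points of $E_S$ to points of $C_S$. Now apply (F3).
\end{proof}

\subsection{Tied means}\label{app:ties}

In this subsection $X_i=\sigma_iZ_i$ for $1\le i\le m+1$, where the $Z_i$ are independent standard normals and $\sigma_1\ge\dots\ge\sigma_{m+1}>0$. Let $P_i=P(D_{ij}>c\text{ for all }j\ne i)$.

For distinct $i,j,k$, let $A^i_{jk}$ be the angle at $\sigma_ie_i$ of the triangle with vertices $\sigma_ie_i$, $\sigma_je_j$, $\sigma_ke_k$. Then
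\begin{equation}\label{eq:angles}
\textup{Corr}(D_{ij},D_{ik})=\cos A^i_{jk}=\frac{\sigma_i}{s_{ij}}\cdot\frac{\sigma_i}{s_{ik}},\qquad A^i_{jk}+A^j_{ik}+A^k_{ij}=\pi .
\end{equation}
We attach to this angle the weight
\[
V^i_{jk}=\frac1{2\pi}\exp\left(-\frac{c^2}{1+\cos A^i_{jk}}\right)Q^i_{jk},\qquad
Q^i_{jk}=P(D_{il}>c\text{ for all }l\ne i,j,k\mid D_{ij}=D_{ik}=c).
\]
The vector $(D_{ij})_{j\ne i}$ is nonsingular. So if the variances depend smoothly on a parameter $t$, then (F1) gives
\begin{equation}\label{eq:derivative}
\frac{dP_i}{dt}=-\sum_{\{j,k\}\not\ni i}V^i_{jk}\,\frac{dA^i_{jk}}{dt}.
\end{equation}
The main step is to show that, within a triangle, the weights are ordered like the variances.

\begin{lemma}\label{lem:weights}
If $\sigma_i\ge\sigma_j$ and $k\ne i,j$, then $\cos A^i_{jk}\ge\cos A^j_{ik}$ and $Q^i_{jk}\ge Q^j_{ik}$. Hence $V^i_{jk}\ge V^j_{ik}$.
\end{lemma}

\begin{proof}
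The first inequality holds because $x^2/\sqrt{x^2+\sigma_k^2}$ is increasing in $x>0$.

For the second, let $M=\omega_iX_i+\omega_jX_j+\omega_kX_k$, where the weights are proportional to the inverse variances and sum to one. Then $M$ has the same covariance with each of $X_i,X_j,X_k$, so it is independent of their differences. Put
\[
a_i=\omega_js_{ij}+\omega_ks_{ik},\qquad a_j=\omega_is_{ij}+\omega_ks_{jk}.
\]
When $D_{ij}=D_{ik}=c$ we have $X_i=M+ca_i$, and when $D_{ji}=D_{jk}=c$ we have $X_j=M+ca_j$. With $l$ ranging over the indices other than $i,j,k$, it follows that
\[
Q^i_{jk}=P\big(M-X_l>c(s_{il}-a_i)\text{ for all }l\big),\qquad Q^j_{ik}=P\big(M-X_l>c(s_{jl}-a_j)\text{ for all }l\big).
\]
The triangle inequality gives $s_{il}-s_{jl}\le\sigma_i-\sigma_j$. So it suffices to show that $a_i-a_j\ge\sigma_i-\sigma_j$.

Write $s=s_{ij}$, $u=\sigma_i+\sigma_j$, and $\omega=\omega_k$. Since $\omega_j-\omega_i=(1-\omega)(\sigma_i^2-\sigma_j^2)/s^2$, the convexity of $1/x$ gives
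\[
a_i-a_j=(\sigma_i^2-\sigma_j^2)\left(\frac{1-\omega}{s}+\frac{\omega}{s_{ik}+s_{jk}}\right)\ge\frac{(\sigma_i-\sigma_j)\,u}{(1-\omega)s+\omega(s_{ik}+s_{jk})}.
\]
We need the last denominator to be at most $u$, which is equivalent to
\begin{equation}\label{eq:algebra}
\frac{\omega}{1-\omega}(s_{ik}+s_{jk}-u)\le u-s .
\end{equation}
We have $\omega/(1-\omega)=\sigma_i^2\sigma_j^2/(\sigma_k^2s^2)$ and
\[
s_{ik}+s_{jk}-u\le\frac{\sigma_k^2}{2\sigma_i}+\frac{\sigma_k^2}{2\sigma_j}=\frac{\sigma_k^2u}{2\sigma_i\sigma_j}.
\]
So the left side of \eqref{eq:algebra} is at most $\sigma_i\sigma_ju/(2s^2)$, while the right side equals $2\sigma_i\sigma_j/(u+s)$. Finally, $u\le\sqrt2s$ implies $u(u+s)\le(2+\sqrt2)s^2<4s^2$, which proves \eqref{eq:algebra}.
\end{proof}

By \emph{stretching} the first $r$ coordinates, we mean multiplying $\sigma_1,\dots,\sigma_r$ by a factor $t$ that increases from $1$ to $\infty$. This preserves the order of the variances.

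\begin{lemma}\label{lem:stretch}
Stretch the first $r\le m$ coordinates, and fix constants $\gamma_1,\dots,\gamma_{m+1}$. Suppose that $\gamma_iV^i_{jk}\ge\gamma_jV^j_{ik}$ for all $t\ge1$, all $i\le r<j$, and all $k\ne i,j$. Then $\sum_i\gamma_iP_i$ is non-decreasing in $t$. In particular, $P_1+\dots+P_m$ is non-decreasing in $t$.
\end{lemma}

\begin{proof}
Use \eqref{eq:derivative} and group the terms by triangle. A triangle whose vertices are all stretched, or all unstretched, has constant angles. In any other triangle, \eqref{eq:angles} shows that the angles at stretched vertices are non-increasing and the others are non-decreasing. By assumption, there is a number $v$ such that $\gamma V\ge v$ at the stretched vertices and $\gamma V\le v$ at the others. The derivatives of the three angles sum to zero, so this triangle contributes
\[
-\sum_{\text{vertices}}\gamma V\frac{dA}{dt}=-\sum_{\text{vertices}}(\gamma V-v)\frac{dA}{dt}\ge0 .
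\]
For the last claim, take $\gamma=(1,\dots,1,0)$ and apply Lemma~\ref{lem:weights}.
\end{proof}

\begin{lemma}\label{lem:ties}
For every $\alpha\le1/2$, we have $P_1\ge\dots\ge P_{m+1}$ and $P_1+\dots+P_m\le\Gamma_m$.
\end{lemma}

\begin{proof}
Let $i<j$. Match $D_{ij}$ with $D_{ji}$, and $D_{ik}$ with $D_{jk}$ for $k\ne i,j$. We have $\cos A^i_{jk}\ge\cos A^j_{ik}$ by Lemma~\ref{lem:weights} and $\cos A^i_{kl}\ge\cos A^j_{kl}$ by \eqref{eq:angles}. So $P_i\ge P_j$ by (F2).

We prove the bound by induction on $m$, the case $m=0$ being trivial. Stretch the first coordinate. Then $D_{1j}\to Z_1$ for every $j\ge2$. So $P_1\to\alpha$, and $P_i\to\alpha P_i'$ for $i\ge2$, where $P_i'$ is defined like $P_i$ but with the first coordinate deleted. By Lemma~\ref{lem:stretch} and the induction hypothesis, $P_1+\dots+P_m\le\alpha+\alpha\Gamma_{m-1}=\Gamma_m$.
\end{proof}

For Theorem~\ref{thm:topk} we also need to quantify the slack in this bound.

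\begin{lemma}\label{lem:slack}
Let $m\ge2$ and $\alpha\le0.05$.
\begin{enumerate}
\item[(i)] If $\sigma_1\le\sqrt3\,\sigma_2$, then $P_1+\dots+P_m\le\Gamma_m-4\alpha^2$.
\item[(ii)] In all cases, $P_2+\dots+P_{m+1}\le\Gamma_m-4\alpha^2$.
\item[(iii)] If $\sigma_1\ge\sqrt3\,\sigma_2$, then $P_2+\dots+P_m\le\Gamma_m-\alpha+0.8(\alpha-P_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Define $A\in[\pi/6,\pi/4]$ by $\tan A=\sigma_2/\sigma_1$, and stretch the first two coordinates. Then $P_1\to P(Z_1>c,D_{12}>c)=g(A)$, and likewise $P_2\to g(\pi/2-A)$. For $i\ge3$, $P_i$ tends to $\alpha^2$ times its value with the first two coordinates deleted. Lemmas~\ref{lem:stretch} and~\ref{lem:ties} and the convexity of $g$ give
\[
P_1+\dots+P_m\le g(\pi/6)+g(\pi/3)+\alpha^2\Gamma_{m-2}.
\]
Now $\alpha^2\Gamma_{m-2}=\Gamma_m-\alpha-\alpha^2$ and $0.85\alpha\le\alpha-3\alpha^2$. So it suffices to show that $g(\pi/6)+g(\pi/3)\le0.85\alpha$.

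Because $1/(1+\cos a)$ is increasing in $a$, \eqref{eq:g} shows that $g(A)/\alpha=g(A)/g(0)$ is non-increasing in $c$ for each $A$. We may therefore take $\alpha=0.05$, where $c^2/2<1.353$ and $e^{-c^2/2}>0.258$. Since $2/(1+\cos a)=1+\tan^2(a/2)$, the integrand in \eqref{eq:g} is at least $e^{-c^2/2}(1-\frac{c^2}{2}\tan^2\frac a2)$. Integrating over $[0,\pi/6]$ and over $[0,\pi/3]$,
\begin{align*}
2\alpha-g(\pi/6)-g(\pi/3)&\ge\frac{e^{-c^2/2}}{2\pi}\left\{\frac\pi2-\frac{c^2}{2}\left(2\tan\frac\pi{12}+2\tan\frac\pi6-\frac\pi2\right)\right\}\\
&\ge\frac{0.258}{2\pi}(1.570-1.353\times0.120)>0.0575=1.15\alpha .
\end{align*}

(ii) By \eqref{eq:angles} and (F2), lowering $\sigma_1$ to $\sigma_2$ does not decrease any $P_i$ with $i\ge2$. After doing so, use the ordering in Lemma~\ref{lem:ties} and part (i).

(iii) Stretch the first coordinate. Throughout, $\cos A^1_{jk}\ge3/4$ and $\cos A^j_{1k}\le1/2$. By Lemma~\ref{lem:weights} and $c^2>2.7$,
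\[
V^j_{1k}\le e^{-c^2(2/3-4/7)}\,V^1_{jk}\le0.8\,V^1_{jk}.
\]
So Lemma~\ref{lem:stretch} applies with $\gamma=(0.8,1,\dots,1,0)$. Taking the limit as in Lemma~\ref{lem:ties} gives $0.8P_1+P_2+\dots+P_m\le0.8\alpha+\alpha\Gamma_{m-1}$, which is the claim.
\end{proof}

By continuity, Lemmas~\ref{lem:ties} and~\ref{lem:slack} also hold when $\sigma_m>\sigma_{m+1}=0$.

\subsection{Reducing to tied means}\label{app:reduction}

Let $\Sigma$ be diagonal, and let $T$ index $K$ largest means. A false claim requires $E_S$ for some $S\ne T$. Subtract the $K$th largest mean from all the observations, so that $\mu_i\ge0$ for $i\in T$ and $\mu_i\le0$ for $i\notin T$.

Write $X_i=B_i(\sigma_i^2)$, where the $B_i$ are independent Brownian motions with $B_i(0)=\mu_i$. Let $\tau_i$ be the minimum of $\sigma_i^2$ and the first time that $B_i$ equals zero. Call $i$ \emph{live} if $\tau_i<\sigma_i^2$ and \emph{frozen} otherwise. Condition on all the pairs $(\tau_i,B_i(\tau_i))$. By the strong Markov property, the following hold almost surely.
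\begin{itemize}
\item The live observations are independent centered Gaussians with variances $\sigma_i^2-\tau_i>0$.
\item The frozen observations are distinct constants, positive for $i\in T$ and negative for $i\notin T$.
\end{itemize}
Replacing each $\sigma_i^2$ by the conditional variance $\sigma_i^2-\tau_i$ in the definition of $s_{ij}$ can only enlarge $E_S$, because $c\ge0$. It therefore suffices to bound $\sum_{S\ne T}P(E_S)$ in any model with these two properties. In the next two subsections, $P$, $\sigma_i$, $s_{ij}$, and $E_S$ refer to such a model.

\subsection{Proof of Theorem~\ref{thm:winner}}\label{app:winner}

Example~\ref{exm:cascade} gives the lower bound. For the upper bound, note that the single index in $T$ has mean zero and so is live. Suppose that there are $m$ other live indices.

To be verified, one of these must in particular pass its comparisons with all the other live indices. By Lemma~\ref{lem:ties}, their total probability of being verified is at most $\Gamma_m$. If no index is frozen, then $m=n-1$ and we are done.

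Otherwise $m+1\le n-1$. Frozen observations are negative, so if one of them is verified, then $X_j<-c\sigma_j$ for all $m+1$ live indices $j$. This has probability $\alpha^{m+1}$. The total is at most $\Gamma_m+\alpha^{m+1}=\Gamma_{m+1}\le\Gamma_{n-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:topk}}\label{app:topk}

The lower bound was shown in Section~\ref{sec:topk}. By Theorem~\ref{thm:winner} and negation of the data, we may assume that $2\le K\le n-2$.

Let $m'$ and $m$ be the numbers of live indices inside and outside $T$. Negating the data and replacing sets by their complements exchanges $m$ with $m'$ and $K$ with $n-K$. So we may assume that $m'\le m$, and we will show that $\sum_{S\ne T}P(E_S)\le\Gamma_{n-K}$.

We only need to consider sets $S$ with $P(C_S)>0$. If $J$ is the live part of such a set, then its other members are the $K-|J|$ largest frozen observations. So $J$ determines $S$. Exactly $K-m'$ frozen observations are positive. Hence $S$ omits a positive constant if $|J|>m'$, and contains a negative constant if $|J|<m'$.

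\medskip
\noindent\textbf{Case one: $m'\ge2$.} If $|J|=m'$, then $C_S$ requires two disjoint pairs of live observations to be in a given order. If $|J|>m'$, it requires at least three live observations to be positive. If $|J|<m'$, it requires at least three to be negative. So $P(C_S)\le1/4$ for every $S$, and Lemma~\ref{lem:iso} gives
\[
\sum_SP(E_S)\le4h(1/4)\sum_SP(C_S)\le4\bPhi(c+0.67).
\]
At $\alpha=0.05$ the right side is below $0.042$. By (F4), it is at most $\alpha$ for every $\alpha\le0.05$.

\medskip
\noindent\textbf{Case two: $m'\le1$.} A set $S\ne T$ with $J=\emptyset$ is possible only if $m'=1$ and some index outside $T$ is frozen. In that case $m+1\le n-K$, and $P(E_S)\le\alpha^{m+1}$ as in Appendix~\ref{app:winner}. Since $m\le n-K$ always holds, it remains to prove that
\begin{equation}\label{eq:goal}
\sum_{S\ne T:\ |J|\ge1}P(E_S)\le\Gamma_m .
\end{equation}
If $m=0$, the sum is empty. If $m=1$ and $m'=0$, it has at most one term, in which the only live observation must pass a comparison with a positive constant. That has probability at most $\alpha$.

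For the remaining cases, let $b>0$ be the $(K-1)$st largest frozen observation. Its index belongs to $S$ when $|J|=1$, and does not when $|J|\ge2$. A small value of $b$ makes sets with $|J|\ge2$ easier to verify and sets with $|J|=1$ harder. We show that the second effect, together with the slack in Lemma~\ref{lem:slack}, pays for the first.

\medskip
\noindent\emph{Suppose that $m=m'=1$.} Label the live indices so that $1\notin T$ and $2\in T$. Because $m=m'$, we are free to choose the sign of the data at the start of the proof so that $\sigma_1\ge\sigma_2$. The set with $J=\{1\}$ can be verified only on
\[
F=\{D_{12}>c,\ X_2<b-c\sigma_2\}.
\]
The set with $J=\{1,2\}$ can be verified only on $G=\{X_1>b+c\sigma_1,\ X_2>b+c\sigma_2\}$. Consider
\[
G'=\{X_1>b+c\sigma_1,\ b-c\sigma_2<X_2<b-c\sigma_2/2\}.
\]
This event is disjoint from $F$, and it implies $D_{12}>c$ because $\sigma_1+\sigma_2/2\ge s_{12}$. So $P(F)+P(G')\le\alpha$. With $\beta=b/\sigma_2>0$ and $\phi=\Phi'$,
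\[
\frac{P(G')}{P(G)}=\frac{\int_{-c}^{-c/2}e^{-\beta x}\phi(x)\,dx}{\int_c^\infty e^{-\beta x}\phi(x)\,dx}\ge\frac{\bPhi(c/2)-\alpha}{\alpha}\ge1 .
\]
The last step uses (F4), which gives $\alpha/\bPhi(c/2)\le2\bPhi(c/2)\le2\bPhi(0.82)<1/2$. Hence $P(F)+P(G)\le\alpha$, which is \eqref{eq:goal}.

\medskip
\noindent\emph{Suppose that $m\ge2$.} Form a tied problem with $m+1$ coordinates as follows. If $m'=1$, use the live observations. If $m'=0$, use the live observations and the constant $0$. Label these coordinates by decreasing variance, and define $P_i$ as in Appendix~\ref{app:ties}. Call a coordinate \emph{exempt} if it is the live member of $T$ or the added constant. Exactly one coordinate is exempt.

The sets $S\ne T$ with $|J|=1$ have $J=\{i\}$ for a non-exempt $i$. Let $P_i^*$ be the probability that this set is verified. Then $P_i^*\le P_i$. When $m'=0$, this uses the fact that $S$ omits a positive constant.

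Next consider a set with $|J|\ge2$. Condition on the observations outside $S$, whose maximum is some $y\ge b>0$. If a frozen member of $S$ is at most $y$, then both $E_S$ and $C_S$ fail. Otherwise $C_S$ has conditional probability $\prod_{i\in J}\bPhi(y/\sigma_i)$, and $E_S$ has conditional probability at most $\prod_{i\in J}\bPhi(y/\sigma_i+c)$. By (F4),
\[
P(E_S)\le(2\alpha)^{|J|}P(C_S)\le4\alpha^2P(C_S).
\]
The events $C_S$ are disjoint, and each of them requires two live observations to exceed $b$. Therefore
\begin{equation}\label{eq:gain}
\sum_{S:\ |J|\ge2}P(E_S)\le4\alpha^2u,\qquad\text{where }u=P\Big(\max_{2\le j\le m+1}X_j>b\Big).
\end{equation}

If $\sigma_1\le\sqrt3\,\sigma_2$, or if coordinate $1$ is exempt, then the non-exempt $P_i$ sum to at most $\Gamma_m-4\alpha^2$. This follows from Lemma~\ref{lem:slack}(i)--(ii) and the ordering in Lemma~\ref{lem:ties}. Together with \eqref{eq:gain}, it proves \eqref{eq:goal}.

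So assume that $\sigma_1>\sqrt3\,\sigma_2$ and that coordinate $1$ is not exempt. For $2\le j\le m+1$, let $q_j=P(X_j<b-c\sigma_j)$. Verifying the set with $J=\{1\}$ requires all of these events, and it also requires $D_{12}>c$ and $D_{13}>c$. By independence, keeping only the comparison $D_{13}>c$ or only $D_{12}>c$ gives
\[
P_1^*\le\alpha q_2\qquad\text{and}\qquad P_1^*\le\alpha\prod_{j\ge3}q_j .
\]
Applying (F3) to the negative quadrant of $\R^2$ shows that $\Phi(\beta)^2\ge\Phi(\beta+\Phi^{-1}(1/4))\ge\Phi(\beta-c)$ for $\beta\ge0$. So $\sqrt{q_j}\le P(X_j\le b)$, which also holds for the added constant. The geometric mean of the two bounds now gives $P_1^*\le\alpha(1-u)$.

The other non-exempt $P_i$ sum to at most $P_2+\dots+P_m$. By Lemma~\ref{lem:slack}(iii), $P_1^*\le P_1$, and \eqref{eq:gain}, the left side of \eqref{eq:goal} is at most
\begin{align*}
P_1^*+\Gamma_m-\alpha+0.8(\alpha-P_1^*)+4\alpha^2u&=\Gamma_m-0.2(\alpha-P_1^*)+4\alpha^2u\\
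&\le\Gamma_m-(0.2-4\alpha)\alpha u\le\Gamma_m .
\end{align*}
This proves \eqref{eq:goal} in the last case. \qed

\subsection{Proof of Theorem~\ref{thm:corr}}\label{app:corr}

All three statements hold when $n=2$, so let $n\ge3$. Clearly (b) implies (a).

\medskip
\noindent\textbf{(a) implies (c).} Suppose that (c) fails, and fix $\alpha\le1/2$. Label the indices so that $U=X_2-X_1$ and $Y=X_3-X_1$ have covariance $\kappa<0$. For now, delete the other observations and take $\mu=(0,0,-t)$ with $t>0$. Then
\[
P(E_2)=\alpha-P(D_{21}>c,\ D_{23}\le c).
\]
On the event being subtracted, $U>0$ and $Y>-cs_{23}$. So $Y+\lambda U>-cs_{23}$, where $\lambda=-\kappa/s_{12}^2>0$. The variable $Y+\lambda U$ has mean $-t$ and variance $r^2=s_{13}^2-\kappa^2/s_{12}^2$, and $0<r<s_{13}$.

On the other hand, $E_3$ contains $\{Y>c(s_{13}+s_{23}),\ U\le0\}$. Given any positive value of $Y$, the conditional mean of $U$ is negative. Hence
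\[
P(E_2)+P(E_3)\ge\alpha-\bPhi\left(\frac{t-cs_{23}}{r}\right)+\frac12\bPhi\left(\frac{t+c(s_{13}+s_{23})}{s_{13}}\right).
\]
Since $r<s_{13}$, this exceeds $\alpha$ for large $t$. Fix such a $t$. By continuity, the sum still exceeds $\alpha$ after we raise $\mu_1$ slightly and restore the other observations with sufficiently negative means. Both $E_2$ and $E_3$ then lead to false claims, so (a) fails.

\medskip
\noindent\textbf{(c) implies (b).} Choose $\rho\in(0,1)$ that bounds $\textup{Corr}(D_{ij},D_{ik})$ for all distinct $i,j,k$. Given $\mu$, label the indices so that $\mu_1\ge\dots\ge\mu_n$. For $j\ge3$, define
\[
R_j=X_j-\lambda_jX_1-(1-\lambda_j)X_2,\qquad\lambda_j=\frac{\Cov(X_2-X_j,X_2-X_1)}{s_{12}^2}.
\]
This is the residual from regressing either $X_j-X_1$ or $X_j-X_2$ on $D_{21}$. So it is independent of $D_{21}$, and its standard deviation satisfies $0<r_j\le\min(s_{j1},s_{j2})$. Since $1-\lambda_j=\Cov(X_1-X_j,X_1-X_2)/s_{12}^2$, condition (c) gives $\lambda_j\in[0,1]$. Thus $R_j$ has mean $-t_jr_j$ for some $t_j\ge0$.

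We have $D_{2j}=\textup{Corr}(D_{21},D_{2j})D_{21}-R_j/s_{2j}$. So on $E_2\cap\{R_j>0\}$ we have $D_{21}>c/\rho$. As $D_{21}$ has nonpositive mean,
\begin{equation}\label{eq:loss}
P(E_2)\le\alpha-\bPhi(t_j)\{\alpha-\bPhi(c/\rho)\}\qquad\text{for every }j\ge3 .
\end{equation}

On $E_j$ we have $R_j>cr_j$, so $P(E_j)\le\bPhi(t_j+c)$. We also have $D_{j1}+D_{j2}>2c$, where the left side has nonpositive mean and variance at most $2(1+\rho)$. So $P(E_j)\le\bPhi(c\sqrt{2/(1+\rho)})$. Use the first bound and (F4) when $t_j\ge1$, and the second when $t_j<1$. This gives
\[
P(E_j)\le\bPhi(t_j)\,\eta,\qquad\eta=\frac{\max\{\bPhi(c+1),\ \bPhi(c\sqrt{2/(1+\rho)})\}}{\bPhi(1)}.
\]
Combining this with \eqref{eq:loss} for the smallest $t_j$,
\[
\Err_1\le\alpha-\bPhi\Big(\min_{j\ge3}t_j\Big)\{\alpha-\bPhi(c/\rho)-(n-2)\eta\}.
\]
The term in braces does not depend on $\mu$, and it is $\alpha(1-o(1))$ as $\alpha\to0$. This proves (b). \qed

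\subsection{Proofs of Propositions~\ref{prop:equal} and~\ref{prop:nonobtuse}}\label{app:props}

Let $T$ index $K$ largest means, and put $w_S=P(C_S)$. By Lemma~\ref{lem:iso}, $\Err_K\le\sum_{S\ne T}h(w_S)$.

\medskip
\noindent\textbf{Proposition~\ref{prop:equal}.} Exchanging the means indexed by $S\setminus T$ with those indexed by $T\setminus S$ can only raise the probability that $S$ is selected. Since the noise is exchangeable, the new probability is $w_T$. So $w_T\ge w_S$ for every $S$.

List the $w_S$ in decreasing order, starting with $w_T$. A decreasing probability vector is a mixture over $k$ of vectors that are uniform on their first $k$ entries. By convexity,
\[
\sum_{S\ne T}h(w_S)\le\sup_{k\ge1}\,(k-1)h(1/k).
\]
The terms with $k\le2$ are at most $\alpha$. For $k\ge3$, the ratio $h(1/k)/\alpha$ is non-increasing in $c$ by (F4). Since $\alpha\le0.15$ implies $c>1$, it suffices to check $c=1$, where $\alpha>0.158$. There,
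\[
2h(1/3)\le2\bPhi(1.43)<0.153,\qquad3h(1/4)\le3\bPhi(1.67)<0.143,\qquad4h(1/5)\le4\bPhi(1.84)<0.132,
\]
and $kh(1/k)\le6h(1/6)\le6\bPhi(1.96)<0.151$ for all $k\ge6$. \qed

\medskip
\noindent\textbf{Proposition~\ref{prop:nonobtuse}.} The observation in $T$ exceeds any other given observation with probability at least $1/2$. By (c) and (F2), it exceeds any $k$ given observations with probability at least $2^{-k}$. So the $k$ largest of the $w_S$ with $S\ne T$ sum to at most $1-2^{-k}=2^{-1}+\dots+2^{-k}$. In other words, they are weakly majorized by the sequence $(2^{-k})_{k\ge1}$. Since $h$ is increasing and convex, $\sum_{S\ne T}h(w_S)\le\sum_{k\ge1}h(2^{-k})$. Finally, $h(w/2)\le h(w)/2$ bounds this series by $\alpha+2h(1/4)\le\alpha+2\bPhi(c+0.67)$. \qed

\end{document}
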